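\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ms}[1]{\llbracket #1\rrbracket}
\newcommand{\up}[1]{{\uparrow^{#1}}}
\newcommand{\Up}[1]{{\Uparrow^{#1}}}
\newcommand{\rb}[1]{\langle #1\rangle}
\newcommand{\cl}[2]{[#1]\ms{#2}}
\newcommand{\fn}[1]{\mathsf{#1}}
\newcommand{\whnf}{\fn{whnf}\,}
\newcommand{\beq}{=_{\beta\eta}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\lett}[2]{\fn{let}\ #1=#2\ \fn{in}\ }
\newcommand{\aw}{\sim_{\mathsf w}}
\newcommand{\an}{\sim_{\mathsf n}}
\newcommand{\ar}{\sim_{\mathsf r}}
\newcommand{\EXPSP}{\textup{-EXPSPACE}}

\title{Completeness and Complexity of Lazy Comparison\\ for Contextual Type Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

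\begin{document}
\maketitle

\begin{abstract}
Abel and Pientka gave an algorithm that compares expressions of LF with
meta-variables while delaying both ordinary substitutions and
meta-substitutions, and they proved it sound. We first show that, with one
missing clause added, the algorithm terminates on well-typed input and is
complete. We then let it postpone pairs headed by an uninstantiated
meta-variable, and show that its result describes exactly the
meta-substitutions that equate two terms. Finally, we determine the cost of
deciding whether this comparison ends in a clash. Fix $k$, and consider
well-typed terms, annotated with simple types, whose variables have order at
most $k$ and whose meta-variables have order at most $k+1$. The problem is
$k$-EXPSPACE-complete. For $k\geq1$ it becomes $(k-1)$-EXPSPACE-complete if
explicit meta-substitutions are forbidden. For equality itself we obtain the
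same upper bounds, but no matching lower bounds.
\\
Keywords: Explicit substitutions, Meta-variables, Algorithmic equality,
Logical framework, Complexity
\end{abstract}

\section{Introduction}

A checker for dependent types must constantly compare terms, and during type
reconstruction these terms contain meta-variables. Some of the meta-variables
have already been solved, while others are still unknown. Contextual modal
type theory \cite{NPP} gives both kinds a typing discipline. Abel and Pientka
\cite{AP} combined it with explicit substitutions \cite{ACCL}, so that the
solutions are recorded in explicit \emph{meta-substitutions}. Their equality
algorithm propagates ordinary substitutions and meta-substitutions together,
and only as far as the next head symbol. They proved that it is sound, and left
termination and completeness open.

The two kinds of substitution interact strongly. Let us illustrate this with
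named variables and a sequence of solved meta-variables:
\[
Y_0[x]:=f\,x\,x,\qquad\qquad Y_{i+1}[x]:=Y_i[\,Y_i[x]\,].
\]
There is no $\beta$-redex here, yet $Y_n[c]$ denotes a complete binary tree of
height $2^n$. Two questions arise. Does the lazy traversal of such terms always
give the right answer? And when unknown meta-variables are present, how hard is
it to find out whether the traversal meets two rigid heads that differ? Such a
\emph{clash} tells a checker that no later instantiation can repair the
equation.

Completeness is known for related algorithms
\cite{Coquand,AC,HP}, and Felicissimo, Lennon-Bertrand and Leray \cite{FLL}
have recently derived the correctness of such checkers from abstract
normalization. Boespflug and Pientka \cite{BP} decide type checking for
multi-level contextual type theory by means of hereditary substitution. To our
knowledge, none of these results covers an evaluator that delays
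meta-substitutions.

As for cost, simply typed conversion is non-elementary \cite{Statman}, and in
fact TOWER-complete \cite{Nguyen}. At a fixed order, Terui \cite{Terui} showed
that evaluating a Boolean term is $j$-EXPTIME-complete at order $2j+2$ and
$j$-EXPSPACE-complete at order $2j+3$. This gives lower bounds for comparison
whose height is only about half the order. Without $\beta$-reduction, equality
under ordinary sharing takes linear time \cite{CAS}. Definitions like the
$Y_i$ are non-linear straight-line tree grammars, whose equality is in PSPACE
\cite{BLM}.

In this paper, we strengthen the soundness theorem of \cite{AP} in three steps.
\begin{enumerate}
\item The evaluator as printed can get stuck on well-typed input. With one more
clause, the algorithm terminates and decides definitional equality
(Theorem~\ref{thm:complete}).
\item If pairs with an unknown head are postponed, as in Huet's simplification
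procedure \cite{Huet}, the same traversal characterizes equality under every
meta-substitution (Theorem~\ref{thm:inst}).
\item For annotated terms of fixed order $k$, in the sense of
Section~\ref{sec:cost}, detecting a clash is $k$-EXPSPACE-complete. Without
explicit meta-substitutions it is $(k-1)$-EXPSPACE-complete for $k\geq1$
(Theorem~\ref{thm:cost}). So for this problem, meta-substitutions cost exactly
one exponential. Matching one fixed pattern against such terms is also
$k$-EXPSPACE-complete (Corollary~\ref{cor:match}).
\end{enumerate}
The lower bounds concern clashes and matching. We do not determine the exact
complexity of equality itself.

\section{The Calculus: Syntax, Erasure, and Readback}

We begin by recalling the calculus of \cite{AP}. Variables $x_n$ and
meta-variables $X_n$ are de Bruijn indices, and $s$ ranges over the sorts
$\fn{type}$ and $\fn{kind}$.
\[
\begin{array}{llcl}
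\text{Expressions} & E,F,A,B,M,N & ::= & s\mid a\mid \Pi A.E\mid x_n\mid X_n\mid
  \lambda M\mid E\,N\mid[\sigma]E\mid\ms\theta E\\
\text{Substitutions} & \sigma,\tau & ::= & \up n\mid(\sigma,M)\mid[\tau]\sigma\mid\ms\theta\sigma\\
\text{Meta-substitutions} & \theta & ::= & \Up n\mid(\theta,M)\mid\ms\theta\theta'\\
\text{Contexts} & \Gamma,\Psi & ::= & \cdot\mid\Gamma,A\\
\text{Meta-contexts} & \Delta & ::= & \cdot\mid\Delta,\Psi\triangleright A
\end{array}
\]

\subsection{Typing and definitional equality}

The judgements $\Delta;\Gamma\vdash E:F$, $\Delta;\Gamma\vdash\sigma:\Psi$ and
$\Delta\vdash\theta:\Delta'$ are those of \cite[Fig.~1]{AP}. They extend LF as
follows. A meta-variable declared as $\Psi\triangleright A$ has type $A$ in the
context $\Psi$. A substitution supplies a term for each entry of $\Psi$. A
meta-substitution supplies, for each entry $\Psi\triangleright A$, a term in the
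context $\Psi$. The closures $[\sigma]E$ and $\ms\theta E$ transport $E$ along
$\sigma$ and $\theta$. Constants are declared, with a type or a kind, in a
well-formed signature $\Sigma$.

Definitional equality \cite[Sec.~2.2]{AP} is the typed congruence generated by
three groups of laws, whose typing premises we omit. The first group is
\[
(\lambda M)\,N\equiv[\up0,N]M,\qquad\qquad M\equiv\lambda(([\up1]M)\,x_1).
\]
The second group consists of the following laws and their copies for
$\ms\theta$, $\Up n$ and $X_n$:
\begin{gather*}
[\up0]E\equiv E\qquad
[\sigma][\tau]E\equiv[[\sigma]\tau]E\qquad
[\sigma]\fn{type}\equiv\fn{type}\qquad[\sigma]a\equiv a\\
[\sigma](E\,N)\equiv[\sigma]E\;[\sigma]N\qquad
[\sigma,M]x_1\equiv M\qquad x_{n+1}\equiv[\up1]x_n\qquad
\up n\equiv(\up{n+1},x_{n+1})\\
[\sigma,M]\up{n+1}\equiv[\sigma]\up n\qquad
[\sigma](\tau,M)\equiv([\sigma]\tau,[\sigma]M)\qquad
[\up n]\up m\equiv\up{n+m}\\
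[\up0]\sigma\equiv\sigma\equiv[\sigma]\up0\qquad
[\sigma_1][\sigma_2]\sigma_3\equiv[[\sigma_1]\sigma_2]\sigma_3 .
\end{gather*}
The third group moves $[\sigma]$ under $\lambda$ and $\Pi$, where $\sigma$ becomes
$\sigma^+=([\up1]\sigma,x_1)$. It also says that $\ms\theta$ fixes $x_n$ and
$\up n$, that it commutes with $\lambda$, $\Pi$, pairs $(\sigma,M)$ and ordinary
closures, and that two meta-substitutions applied to $\sigma$ compose.

We allow context entries to be replaced by definitionally equal ones, which
\cite{AP} leaves implicit. We use two basic facts from that paper. The contexts
of a derivable judgement are well-formed, by derivations of no greater height
\cite[Lemma~1]{AP}. Both sides of a derivable equation are well-typed
\cite[Theorem~4]{AP}.

\subsection{Erasure}

Expressions fall into three syntactic classes. Variables, meta-variables,
abstractions and constants declared with a type are \emph{terms}. Constants
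declared with a kind are \emph{families}, and $\fn{type}$ is a \emph{kind}. The
expressions $\Pi A.E$, $E\,N$, $[\sigma]E$ and $\ms\theta E$ have the class of
$E$. Following Harper and Pfenning \cite{HP}, we erase families and kinds to
simple types, here over a single base type $o$:
\[
s^-=a^-=o,\qquad(\Pi A.E)^-=A^-\to E^-,\qquad
(E\,N)^-=([\sigma]E)^-=(\ms\theta E)^-=E^-.
\]
Contexts and meta-contexts are erased entry by entry.

\begin{lemma}[Erasure]\label{lem:erase}
In a derivable judgement, all subexpressions of a term are terms. If
$\Delta;\Gamma\vdash E\equiv E':F$, then $E$ and $E'$ have the same class, and
$E^-=E'^-$ unless they are terms.
\end{lemma}
\begin{proof}
A simultaneous induction over all judgements shows the following. Terms are
classified by families, families by kinds, and kinds by $\fn{kind}$. Context
entries and domains of $\Pi$ are families. Arguments, bodies of abstractions and
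entries of substitutions and meta-substitutions are terms. Equations preserve
the class. In particular, the laws for $\beta$, $\eta$, abstractions and variable
lookup relate only terms. The other laws for expressions merely move, compose or
drop substitutions, and erasure ignores substitutions.
\end{proof}

Hence every typing derivation for a term erases to a \emph{simple typing}. It
annotates each subterm with an erased meta-context, context and type, and each
substitution and meta-substitution with its erased domain and range.

\subsection{Readback}

Next, we interpret expressions as ordinary $\lambda$-terms with named variables.
The constants of these $\lambda$-terms are those of $\Sigma$, the sorts, a
constant $\pi$, and constants $\sX_n$ that stand for unknown meta-variables.

A \emph{valuation} $\gamma$ is a finite list of $\lambda$-terms. A partial
function from valuations to $\lambda$-terms is \emph{uniform} if its definedness
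depends only on the length of the list, and if it commutes with the substitution
of terms for variables. A \emph{meta-valuation} $\mu$ is a finite list of uniform
functions. Lists are indexed from the right, and $\gamma-n$ is $\gamma$ without
its last $n$ entries. The readback is the following partial map, where $z$ is
fresh.
\[
\begin{array}{rcl@{\qquad}rcl}
\rb{x_n}\mu\gamma&=&\gamma_n & \rb{X_n}\mu\gamma&=&\mu_n(\gamma)\\
\rb{a}\mu\gamma&=&a & \rb{s}\mu\gamma&=&s\\
\rb{\lambda M}\mu\gamma&=&\lambda z.\,\rb M\mu(\gamma,z) &
\rb{\Pi A.E}\mu\gamma&=&\pi\,(\rb A\mu\gamma)\,(\lambda z.\,\rb E\mu(\gamma,z))\\
\rb{E\,N}\mu\gamma&=&(\rb E\mu\gamma)\,(\rb N\mu\gamma)\\[1ex]
\rb{[\sigma]E}\mu\gamma&=&\rb E\mu(\rb\sigma\mu\gamma) &
\rb{\ms\theta E}\mu\gamma&=&\rb E(\rb\theta\mu)\gamma\\
\rb{\up n}\mu\gamma&=&\gamma-n & \rb{\Up n}\mu&=&\mu-n\\
\rb{\sigma,M}\mu\gamma&=&(\rb\sigma\mu\gamma,\ \rb M\mu\gamma) &
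\rb{\theta,M}\mu&=&(\rb\theta\mu,\ \gamma\mapsto\rb M\mu\gamma)\\
\rb{[\tau]\sigma}\mu\gamma&=&\rb\sigma\mu(\rb\tau\mu\gamma) &
\rb{\ms\theta\theta'}\mu&=&\rb{\theta'}(\rb\theta\mu)\\
\rb{\ms\theta\sigma}\mu\gamma&=&\rb\sigma(\rb\theta\mu)\gamma
\end{array}
\]
We call the equations of the lower block \emph{structural}. By induction on the
syntax, each function $\gamma\mapsto\rb E\mu\gamma$ is uniform, so
$\rb\theta\mu$ is again a meta-valuation.

For a meta-context $\Delta$, let $\mu_\Delta$ be the following meta-valuation. If
the $n$-th entry of $\Delta$ is $\Psi\triangleright A$, then the $n$-th function
is defined on the lists $\gamma$ of length $|\Psi|$, and applies $\sX_n$ to the
entries of $\gamma$. We write $E^*$ for $\rb E\mu_\Delta\vec z$, where $\vec z$
is a list of distinct variables naming the current context.

For simple typing, $a$ has type $\Sigma(a)^-$, sorts have type $o$, and $\sX_n$
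has type $\Psi^-\to A^-$. The constant $\pi$ has every type
$o\to(\alpha\to o)\to o$. Given $\Delta'\vdash\theta:\Delta$, let $S_\theta$ be
the operation that replaces each $\sX_n$ by the closed term
$\lambda\vec w.\,(\rb\theta\mu_{\Delta'})_n(\vec w)$, where $\vec w$ names the
context of $X_n$.

\begin{lemma}[Readback]\label{lem:rb}
Let $\Delta;\Gamma\vdash E:F$.
\begin{enumerate}
\item $E^*$ is defined and has the simple type $F^-$ in the context $\Gamma^-$.
\item If $\Delta'\vdash\theta:\Delta$, then $(\ms\theta E)^*\beq E^*S_\theta$.
\item If $\Delta;\Gamma\vdash E\equiv E':F$, then $E^*\beq E'^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $\gamma$ \emph{typed} for $\Gamma$ if its entries have the types $\Gamma^-$.
Call $\mu$ typed for $\Delta$ if the function for each entry
$\Psi\triangleright A$ sends lists typed for $\Psi$ to terms of type $A^-$. By
induction on the height of typing derivations, under typed $\mu$ and $\gamma$ an
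expression reads back to a term of its erased type, and substitutions and
meta-substitutions read back to typed lists. The conversion rules are covered by
Lemma~\ref{lem:erase}. This proves (1).

Let $S$ be either $S_\theta$ or the identity. Say that $\gamma'$ \emph{follows}
$\gamma$ if $\gamma'_i\beq\gamma_iS$ for all $i$. Say that $\mu'$ follows $\mu$
if $\mu'_n(\gamma')\beq\mu_n(\gamma)S$ whenever $\gamma'$ follows $\gamma$ and
both are typed. The same induction shows that readback preserves this relation.
For $S=S_\theta$, uniformity implies that $\rb\theta\mu_{\Delta'}$ follows
$\mu_\Delta$, which proves (2). For the identity, we learn that readback respects
$\beta\eta$-equality of valuations and meta-valuations.

We prove (3) for all typed $\mu$ and $\gamma$, by simultaneous induction over the
three equality judgements. The congruence rules are handled by the previous
paragraph. The law $\beta$ becomes a $\beta$-step, by uniformity, and the law
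$\eta$ becomes an $\eta$-step. In all other laws, the two sides unfold to the
same readback. For example, put $\mu'=\rb\theta\mu$. Then both
$\ms\theta[\sigma]E$ and $[\ms\theta\sigma]\ms\theta E$ unfold to
$\rb E\mu'(\rb\sigma\mu'\gamma)$. For the binder laws one uses
$\rb{\sigma^+}\mu(\gamma,z)=(\rb\sigma\mu\gamma,z)$.
\end{proof}

\section{Evaluation and Algorithmic Equality}

In this section, we show that the algorithm of \cite{AP} decides
$\beta\eta$-equality of readbacks. It works with the following special
expressions and substitutions.
\[
\begin{array}{llcl}
\text{Weak head normal forms} & W & ::= & s\mid\cl\rho\eta\Pi A.B\mid\cl\rho\eta\lambda M\mid H\\
\text{Neutral forms} & H & ::= & a\mid x_n\mid[\rho]X_n\mid H\,L\\
\text{Closures} & L & ::= & x_n\mid\cl\rho\eta E\\
\text{Environments} & \rho & ::= & \up n\mid(\rho,L)\mid[\up n]\rho\\
\text{Meta-environments} & \eta & ::= & \Up n\mid(\eta,M)
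\end{array}
\]
The operation $\fn{shift}^n$ sends $x_m$ to $x_{n+m}$ and fixes constants. It
distributes over $H\,L$, and it replaces $\rho$ by $[\up n]\rho$ in
$\cl\rho\eta E$ and in $[\rho]X_m$. Thus $\fn{shift}^nL$ has the same readback
as $[\up n]L$, and likewise for $H$.

We shall not need to type the states of the algorithm. Call a $\lambda$-term
\emph{good} if it is strongly $\beta$-normalizing, and no reduct contains a sort
applied to an argument or $\pi$ applied to three arguments. Simply typed terms
are good. Subterms and reducts of good terms are good. So is the application of a
variable, or of a constant other than $\pi$ and the sorts, to good arguments.

\subsection{Weak head evaluation}

Figure~\ref{fig:whnf} gives the evaluator of \cite{AP} with one additional
clause, marked $(\dagger)$. The first matching clause applies.

\begin{figure}[t]
\[
\begin{array}{lcl}
\fn{Env}\ \Up m\ \Up n&=&\Up{m+n}\\
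\fn{Env}\ \eta\ \Up0&=&\eta\qquad(\dagger)\\
\fn{Env}\ (\eta,M)\ \Up{n+1}&=&\fn{Env}\ \eta\ \Up n\\
\fn{Env}\ \eta\ (\theta,M)&=&(\fn{Env}\ \eta\ \theta,\ \ms\eta M)\\
\fn{Env}\ \eta\ (\ms\theta\theta')&=&\fn{Env}\ (\fn{Env}\ \eta\ \theta)\ \theta'\\[1ex]
\fn{env}\ ([\up k]\rho)\ \eta\ \sigma&=&[\up k](\fn{env}\ \rho\ \eta\ \sigma)\\
\fn{env}\ \rho\ \eta\ \up0&=&\rho\\
\fn{env}\ \up k\ \eta\ \up n&=&\up{k+n}\\
\fn{env}\ (\rho,L)\ \eta\ \up{n+1}&=&\fn{env}\ \rho\ \eta\ \up n\\
\fn{env}\ \rho\ \eta\ (\sigma,M)&=&(\fn{env}\ \rho\ \eta\ \sigma,\ \cl\rho\eta M)\\
\fn{env}\ \rho\ \eta\ ([\sigma]\tau)&=&\fn{env}\ (\fn{env}\ \rho\ \eta\ \sigma)\ \eta\ \tau\\
\fn{env}\ \rho\ \eta\ (\ms\theta\sigma)&=&\fn{env}\ \rho\ (\fn{Env}\ \eta\ \theta)\ \sigma\\[1ex]
\fn{Lookup}\ \Up n\ X_m&=&X_{n+m}\\
\fn{Lookup}\ (\eta,M)\ X_1&=&M\\
\fn{Lookup}\ (\eta,M)\ X_{m+1}&=&\fn{Lookup}\ \eta\ X_m\\[1ex]
\fn{lookup}\ \up n\ x_m&=&x_{n+m}\\
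\fn{lookup}\ (\rho,L)\ x_1&=&L\\
\fn{lookup}\ (\rho,L)\ x_{m+1}&=&\fn{lookup}\ \rho\ x_m\\
\fn{lookup}\ ([\up n]\rho)\ x_m&=&\fn{shift}^n(\fn{lookup}\ \rho\ x_m)\\[1ex]
\whnf x_m&=&x_m\\
\whnf\cl\rho\eta E&=&E\qquad\qquad\text{if $E$ is a sort or a constant}\\
\whnf\cl\rho\eta E&=&\cl\rho\eta E\quad\ \text{if $E$ is a $\Pi$ or a $\lambda$}\\
\whnf\cl\rho\eta x_m&=&\whnf(\fn{lookup}\ \rho\ x_m)\\
\whnf\cl\rho{\Up0}X_m&=&[\rho]X_m\\
\whnf\cl\rho\eta X_m&=&\whnf\cl\rho{\Up0}(\fn{Lookup}\ \eta\ X_m)\\
\whnf\cl\rho\eta(E\,N)&=&(\whnf\cl\rho\eta E)\mathbin@\cl\rho\eta N\\
\whnf\cl\rho\eta[\sigma]E&=&\whnf\cl{\fn{env}\ \rho\ \eta\ \sigma}\eta E\\
\whnf\cl\rho\eta\ms\theta E&=&\whnf\cl\rho{\fn{Env}\ \eta\ \theta}E\\[1ex]
(\cl\rho\eta\lambda M)\mathbin@L&=&\whnf\cl{\rho,L}\eta M\\
H\mathbin@L&=&H\,L
\end{array}
\]
\caption{Weak head evaluation}\label{fig:whnf}
\end{figure}

The additional clause is needed. For a term constant $c$, the term
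$\ms{\Up0,c}\ms{\Up0}X_1$ is well-typed and equal to $c$. Its evaluation calls
$\fn{Env}\ (\Up0,\ms{\Up0}c)\ \Up0$, which matches no other clause.

\begin{lemma}[Environments]\label{lem:env}
The functions $\fn{Env}$, $\fn{env}$, $\fn{Lookup}$ and $\fn{lookup}$ are total.
Whenever the right-hand sides are defined,
\[
\begin{array}{rcl@{\qquad}rcl}
\rb{\fn{Env}\ \eta\ \theta}\mu&=&\rb\theta(\rb\eta\mu),&
\rb{\fn{env}\ \rho\ \eta\ \sigma}\mu\gamma&=&\rb\sigma(\rb\eta\mu)(\rb\rho\mu\gamma),\\
\rb{\fn{Lookup}\ \eta\ X_m}\mu\gamma&=&(\rb\eta\mu)_m(\gamma),&
\rb{\fn{lookup}\ \rho\ x_m}\mu\gamma&=&(\rb\rho\mu\gamma)_m.
\end{array}
\]
\end{lemma}
\begin{proof}
For $\fn{Env}$ and $\fn{env}$, use lexicographic induction on the size of the
last argument and then of the first, counting every shift as one symbol. For the
lookups, use induction on the first argument. The clauses are exhaustive, and
each case follows by unfolding the structural equations. The equations for $x_n$
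and $X_n$ are needed only when a lookup returns a bare variable or meta-variable.
\end{proof}

\begin{lemma}[Termination of evaluation]\label{lem:whnf}
If $L^*$ is defined and good, then $\whnf L$ is defined, and
$L^*\to_\beta^*(\whnf L)^*$.
\end{lemma}
\begin{proof}
Most steps do not change the readback, and a lookup may enlarge the expression
under evaluation. We therefore count pending lookups by a second interpretation
$\#$. Its valuations are infinite lists of natural numbers, and its
meta-valuations are infinite lists of functions from such lists to numbers. It
satisfies the structural equations, together with
\[
\#(x_n)\mu\gamma=1+\gamma_n,\qquad
\#(X_n)\mu\gamma=1+\mu_n(\gamma),\qquad
\#(E\,N)\mu\gamma=\#(E)\mu\gamma.
\]
It is $0$ on sorts, constants, $\lambda$ and $\Pi$. Let $\#L$ be the value of $L$
when all numbers and functions in the initial lists are zero. By its proof,
Lemma~\ref{lem:env} holds for $\#$ as well, except when a lookup returns a bare
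variable or meta-variable.

The claim is trivial for $L=x_m$. For $L=\cl\rho\eta E$, we use lexicographic
induction on $(r,\#L,|E|)$, where $r$ is the length of the longest
$\beta$-reduction of $L^*$. There are three kinds of recursive clause.

If $E$ is $[\sigma]E'$ or $\ms\theta E'$, the recursive call has the same
readback and the same count, by Lemma~\ref{lem:env}, and $E'$ is smaller.

If $E$ is a variable or a meta-variable, the recursive call has the same
readback. Either the lookup returns a bare variable or meta-variable, and that
call returns at once, or the count drops by one.

If $E=E'\,N$, the readback of $\cl\rho\eta E'$ is a subterm of $L^*$. Its count
is the same and $E'$ is smaller, so the first call returns some $W$. With
$L'=\cl\rho\eta N$ we have $L^*\to_\beta^*W^*L'^*$. Since $L^*$ is good, $W$ is
neither a sort nor a $\Pi$-closure. If $W$ is neutral, we are done. Otherwise
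$W=\cl{\rho'}{\eta'}\lambda M$. By uniformity, the readback of
$\cl{\rho',L'}{\eta'}M$ is the contractum of $W^*L'^*$. So $r$ decreases in the
second call.
\end{proof}

\subsection{Algorithmic equality}

We recall the comparison rules of \cite[Sec.~3.2]{AP}. We abbreviate
$\whnf L\aw\whnf L'$ to $L\approx L'$.
\begin{gather*}
\frac{}{s\aw s}\qquad
\frac{H\an H'}{H\aw H'}\qquad
\frac{\cl\rho\eta A\approx\cl{\rho'}{\eta'}A'\qquad
      \cl{\rho^+}\eta B\approx\cl{\rho'^+}{\eta'}B'}
     {\cl\rho\eta\Pi A.B\aw\cl{\rho'}{\eta'}\Pi A'.B'}\\[1ex]
\frac{\cl{\rho^+}\eta M\approx\cl{\rho'^+}{\eta'}M'}
     {\cl\rho\eta\lambda M\aw\cl{\rho'}{\eta'}\lambda M'}\qquad
\frac{\whnf\cl{\rho^+}\eta M\aw(\fn{shift}^1H)\,x_1}
     {\cl\rho\eta\lambda M\aw H}\;(\diamond)\\[1ex]
\frac{}{a\an a}\qquad\frac{}{x_m\an x_m}\qquad
\frac{[\up0]\rho\ar[\up0]\rho'}{[\rho]X_m\an[\rho']X_m}\qquad
\frac{H\an H'\qquad L\approx L'}{H\,L\an H'\,L'}\\[1ex]
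\frac{k+n=k'+n'}{[\up k]\up n\ar[\up{k'}]\up{n'}}\qquad
\frac{[\up k]\rho\ar[\up{k'}]\rho'\qquad\fn{shift}^kL\approx\fn{shift}^{k'}L'}
     {[\up k](\rho,L)\ar[\up{k'}](\rho',L')}\\[1ex]
\frac{[\up{k+n}]\rho\ar[\up{k'}]\rho'}{[\up k][\up n]\rho\ar[\up{k'}]\rho'}\;(\diamond)\qquad
\frac{[\up k]\rho\ar[\up{k'}]\up{n'+1}\qquad\fn{shift}^kL\approx x_{k'+n'+1}}
     {[\up k](\rho,L)\ar[\up{k'}]\up{n'}}\;(\diamond)
\end{gather*}
Each rule marked $(\diamond)$ also has a mirror image. The algorithm applies the
rules from conclusion to premises, and rejects if none applies. It \emph{accepts}
$E$ and $E'$ if it derives $\cl{\up0}{\Up0}E\approx\cl{\up0}{\Up0}E'$.

\begin{theorem}[Soundness {\cite[Theorems 5 and 6]{AP}}]\label{thm:sound}
Let $\Delta;\Gamma\vdash E:F$ and $\Delta;\Gamma\vdash E':F$. If the algorithm
accepts $E$ and $E'$, then $\Delta;\Gamma\vdash E\equiv E':F$.
\end{theorem}

The clause $(\dagger)$ adds one case to the subject reduction proof behind this
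theorem. That case is the law $\ms\eta\Up0\equiv\eta$.

\begin{lemma}[Comparison]\label{lem:cmp}
Suppose that $W^*$ and $W'^*$, taken over the same list $\vec z$, are defined and
good. Then the test $W\aw W'$ terminates, and it succeeds if and only if
$W^*\beq W'^*$.
\end{lemma}
\begin{proof}
Let the \emph{weight} of a good term be the size of its $\beta$-normal form,
where an abstraction counts $3$ and every other node counts $1$. We use induction
on the sum of the two weights. By Lemma~\ref{lem:whnf}, each call of $\fn{whnf}$
below terminates and preserves the normal form. We use the following consequence
of the Church--Rosser theorem for untyped $\beta\eta$-reduction. If $h$ and $h'$
are variables or constants, then
\begin{equation}\label{eq:cr}
h\,t_1\cdots t_m\beq h'\,t'_1\cdots t'_{m'}
\quad\text{iff}\quad h=h',\ m=m'\text{ and }t_i\beq t'_i\text{ for all }i.
\end{equation}

\emph{Abstractions.} Let $W=\cl\rho\eta\lambda M$ and $W^*=\lambda z.t$. Over the
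list $(\vec z,z)$, the closure $\cl{\rho^+}\eta M$ reads back to $t$. Moreover,
$W^*\beq W'^*$ holds exactly when $t\beq W'^*z$. If $W'$ is a $\lambda$-closure,
the premise compares the two bodies, which have smaller weight. If $W'$ is
neutral, the premise compares $t$ with the good term $W'^*z$. The left weight
then drops by $3$ and the right weight grows by $2$. If $W'$ is a sort or a
$\Pi$-closure, the algorithm rejects. This is correct, because $t\beq W'^*z$
would force the $\beta$-normal form of $t$ to contain an applied sort, or $\pi$
with three arguments. The case where only $W'$ is a $\lambda$-closure is
symmetric.

\emph{Other forms.} Now both readbacks are applications of a variable or a
constant, and we claim that the algorithm performs the test in~\eqref{eq:cr}. For
sorts, for $\Pi$-closures and for the arguments in $H\,L$, this is immediate from
the rules. The arguments have smaller weight, so the induction hypothesis applies
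to them.

It remains to compare $[\rho]X_m$ with $[\rho']X_m$. Both environments read back
to lists of the same length, namely the length of the context of $X_m$. The rules
for $\ar$ preserve this equality of lengths. The rules that merge shifts leave
both lists unchanged. The three rules for pairs compare the last entries and
remove them. These entries are arguments of $\sX_m$, so they have smaller weight.
Each of these rules reduces the total size of the two environments. When only
shifts remain, both lists are initial segments of $\vec z$ of the same length.
They are therefore equal, and the side condition $k+n=k'+n'$ holds.
\end{proof}

\begin{theorem}[Termination and completeness]\label{thm:complete}
Let $\Delta;\Gamma\vdash E:F$ and $\Delta;\Gamma\vdash E':F$. With the clause
$(\dagger)$, the algorithm terminates on $E$ and $E'$, and the following are
equivalent.
\begin{enumerate}
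\item The algorithm accepts $E$ and $E'$.
\item $\Delta;\Gamma\vdash E\equiv E':F$.
\item $E^*\beq E'^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rb}, $E^*$ and $E'^*$ are simply typed, hence good.
Lemmas~\ref{lem:whnf} and~\ref{lem:cmp} give termination and the implication from
(3) to (1). Theorem~\ref{thm:sound} leads from (1) to (2), and
Lemma~\ref{lem:rb} from (2) to (3).
\end{proof}

\subsection{Postponing flexible pairs}

A rejection need not be final, since the meta-variables of $\Delta$ may be
instantiated later. Call a neutral form \emph{flexible} if its head is
$[\rho]X_m$, and \emph{rigid} otherwise. Following Huet \cite{Huet}, we give the
algorithm one more rule, with priority over the others: if $W$ or $W'$ is
flexible, record the pair $(W,W')$ and regard it as finished. We use this
\emph{postponing algorithm} on terms. If it rejects, we say that the terms
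\emph{clash}. A meta-substitution $\theta$ \emph{solves} a recorded pair if
$W^*S_\theta\beq W'^*S_\theta$.

\begin{theorem}[Equality under instantiation]\label{thm:inst}
Let $M$ and $N$ be terms with $\Delta;\Gamma\vdash M:A$ and
$\Delta;\Gamma\vdash N:A$. The postponing algorithm terminates on $M$ and $N$.
\begin{enumerate}
\item For every $\Delta'\vdash\theta:\Delta$, we have
$\Delta';\ms\theta\Gamma\vdash\ms\theta M\equiv\ms\theta N:\ms\theta A$ if and
only if $M$ and $N$ do not clash and $\theta$ solves all recorded pairs.
\item $M$ and $N$ clash if and only if some path through the $\eta$-long normal
forms of $M^*$ and $N^*$ meets no head $\sX_m$ on either side and reaches two
different heads.
\end{enumerate}
\end{theorem}
\begin{proof}
Termination follows from the weight used in Lemma~\ref{lem:cmp}.

For (1), Theorem~\ref{thm:complete} and Lemma~\ref{lem:rb} show that the equation
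holds exactly when $M^*S_\theta\beq N^*S_\theta$. We follow the run of the
algorithm. Evaluation performs $\beta$-steps on readbacks, and these remain valid
after $S_\theta$. The rules for abstractions replace an equation by an equivalent
one. Rigid heads are unchanged by $S_\theta$. Hence, by~\eqref{eq:cr}, the
decomposition of two rigid forms is an equivalence after $S_\theta$, and two
rigid forms that are rejected remain different. Sorts and $\Pi$ do not occur, by
Lemma~\ref{lem:erase}. If there is no rejection, the only equations left are the
recorded pairs.

For (2), the two readbacks under comparison always have the same simple type. The
rules for abstractions enter the bodies of their $\eta$-long normal forms. A
neutral form has the same head as its $\eta$-long normal form. Two rigid forms
with the same head and type have the same number of arguments, and
$\eta$-expansion appends the same further arguments to both. The claim follows by
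induction on the weight.
\end{proof}

\section{The Cost of Comparison}\label{sec:cost}

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE
consists of the problems decidable in space $\exp_k(p(n))$ for some polynomial
$p$. Thus $0$-EXPSPACE is PSPACE. Hardness refers to polynomial-time many-one
reductions. The order of a simple type is given by $\fn{ord}(o)=0$ and
$\fn{ord}(\alpha\to\beta)=\max(\fn{ord}(\alpha)+1,\fn{ord}(\beta))$.

An \emph{instance} consists of $\Sigma$, $\Delta$, $\Gamma$ and two terms, which
are promised to have the same type, together with their simple typings. It has
\emph{order $k$} if, throughout these typings, every entry of an ordinary context
has order at most $k$, and $\Psi^-\to A^-$ has order at most $k+1$ for every
entry $\Psi\triangleright A$ of a meta-context. The types of constants are not
restricted. For instance, order $0$ permits a binding constant of type
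$(o\to o)\to o$.

Let $\Sigma_0$ be the signature with a base type $o$ and one constant
$f:o\to o\to o$.

\begin{theorem}[Complexity]\label{thm:cost}
Fix $k\geq0$.
\begin{enumerate}
\item Deciding whether the terms of an instance of order $k$ clash is
$k\EXPSP$-complete.
\item For $k\geq1$ and instances without closures $\ms\theta E$ and
$\ms\theta\sigma$, this problem is $(k-1)\EXPSP$-complete.
\end{enumerate}
Both lower bounds hold over $\Sigma_0$, with a single unknown meta-variable that
occurs once. For $k=0$, the lower bound holds for terms without $\lambda$. Both
upper bounds hold for definitional equality as well.
\end{theorem}

By the space hierarchy theorem, for $k\geq1$ the first problem has no
polynomial-time reduction to the second. We prove the upper and lower bounds in
turn.

\subsection{Upper bounds}

We combine normalization order by order \cite{Schwichtenberg} with the traversal
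of a compressed tree along a single path \cite{BLM}. It is convenient to use
simply typed, $\eta$-long terms with local definitions:
\[
t::=\lambda\vec w.\,b\qquad\qquad b::=h\,t_1\cdots t_m\mid\lett xt b.
\]
Here $h$ is a variable or a constant, and every body $b$ has type $o$.
Definitions are not recursive, and all bound names are distinct. The \emph{rank}
of such a \emph{let-term} is the largest order of a let-bound variable.

\begin{lemma}[Translation]\label{lem:let}
From a term $M$ of an instance of order $k$, one can compute in polynomial time a
let-term $M^\circ\beq M^*$ of rank at most $k+1$. If $M$ contains no
meta-substitution, the rank is at most $k$.
\end{lemma}
\begin{proof}
We carry names $\vec z$ for the current context and $\vec y$ for the current
meta-context. Initially the latter are the constants $\sX_n$. Write
$\fn{long}(\vec w)$ for the $\eta$-long forms of the variables $\vec w$. Put
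$M^\circ=\lambda\vec w.\,B(M;\fn{long}(\vec w))$, where $\vec w$ are fresh
variables for the argument types of $M$, and
\[
\begin{array}{l}
B(a;\vec v)=a\,\vec v,\qquad B(x_n;\vec v)=z_n\,\vec v,\qquad
B(X_n;\vec v)=y_n\,\fn{long}(\vec z)\,\vec v,\\[0.5ex]
B(M\,N;\vec v)=B(M;N^\circ,\vec v),\qquad
B(\lambda M;v,\vec v)=\lett zv B(M;\vec v).
\end{array}
\]
In the last clause, the fresh name $z$ is appended to $\vec z$.

For a closure, we compile its substitution or meta-substitution into a sequence
of definitions and a new list of names. We then translate the enclosed term with
these names. A shift drops names. A pair $(\sigma,N)$ compiles $\sigma$ and adds
a definition $z=N^\circ$. A pair $(\theta,N)$ compiles $\theta$ and adds a
definition $y=\lambda\vec u.\,N^\circ$, where $\vec u$ are fresh names for the
context of $N$. In both cases, $N$ is translated with the names available before
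the pair was compiled. For $[\tau]\sigma$, $\ms\theta\sigma$ and
$\ms\theta\theta'$, we compile the outer part first and then the inner part.

By induction, unfolding the definitions gives the equations of the readback up to
$\beta\eta$. Each subterm is translated once, and each $\eta$-expansion is
polynomial in the size of the annotation. Every let-bound variable stands for an
ordinary variable or for an entry of a meta-substitution, which gives the bounds
on the rank.
\end{proof}

\begin{lemma}[Lowering the rank]\label{lem:rank}
A let-term with $n$ nodes and rank $j\geq1$ can be transformed, in exponential
time, into a $\beta$-equal let-term with at most $2^n$ nodes and rank less than
$j$.
\end{lemma}
\begin{proof}
We remove the definitions of order $j$, innermost first. In $\lett xt b$ with
$t=\lambda w_1\cdots w_m.\,b'$, replace every call $x\,t_1\cdots t_m$ in $b$ by
\[
\lett{w_1}{t_1}\cdots\ \lett{w_m}{t_m}b',
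\]
with fresh names for each copy of $t$. The new definitions have order less than
$j$. The arguments are not duplicated, so the result has at most $|b|\cdot|t|$
nodes. The bound $2^n$ follows by induction on the term.
\end{proof}

\begin{lemma}[Rank one]\label{lem:one}
For two let-terms of the same type and of rank at most $1$, the condition of
Theorem~\ref{thm:inst}(2) is decidable in polynomial space. So is
$\beta\eta$-equality.
\end{lemma}
\begin{proof}
A let-bound variable takes only arguments of type $o$. Call the variables
abstracted at the head of a definition \emph{parameters}, and call the other
$\lambda$-bound variables \emph{persistent}. Only persistent variables give rise
to binders in the normal form. We guess a path through the two normal forms. For
each binder on it we guess one bit, the same for both terms.

A position in a normal form is represented by a body of the let-term and a stack
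of frames. The top frame gives a bit to each persistent variable in scope. To
each parameter in scope it gives an argument body and the index of a lower frame.
The next head is found by the following steps.
\begin{itemize}
\item At $\lett xt b$, move to $b$.
\item At a call $x\,t_1\cdots t_m$ of a let-bound variable, push a frame and move
to the body of the definition. The new frame copies the entries for the variables
in scope at the definition. It binds the $i$-th parameter to $t_i$ and the index
of the previous frame.
\item At a parameter, cut the stack back to the recorded frame and move to the
recorded body.
\end{itemize}
A call lies in the scope of its definition, so the entries to be copied are
available. Passing them along is $\lambda$-lifting \cite{Johnsson}. The steps
therefore perform head reduction, and they stop at a constant, a free variable or
a persistent variable.

Suppose that the body of $x$ calls $x'$. Then the definition of $x'$ lies inside
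that of $x$, or is complete before that of $x$ begins. In both cases it ends
earlier in the text. So no definition occurs twice on the stack, and a position
has polynomial size.

If either head is some $\sX_m$, we abandon the path. Otherwise, label a constant
or free variable by its name, and a persistent variable by its type and its bit.
If the labels differ, we report a clash. If they agree, we guess an argument and
enter it in both terms.

Different labels imply different heads. If the procedure passes two different
heads with equal labels, then a clash exists already. Hence every report is
correct. Conversely, take a shortest path to a clash. If the left head at its end
is a bound variable, give the bit $1$ to its binder. Give the bit $0$ to all other
binders. Then the labels at the end differ.

For equality, we treat the $\sX_m$ like other constants, so that a report means
that the normal forms differ. Savitch's theorem \cite{Savitch} removes the
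nondeterminism.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:cost}]
Apply Lemma~\ref{lem:let}, and then Lemma~\ref{lem:rank} at most $k$ times. This
yields let-terms of rank at most $1$ and size $\exp_k(p(n))$, for a polynomial
$p$. Without meta-substitutions, $k-1$ applications suffice. We conclude by
Lemma~\ref{lem:one} and Theorems~\ref{thm:complete} and~\ref{thm:inst}.
\end{proof}

\subsection{Lower bounds}

We build two trees whose paths spell candidate computations of a Turing machine.
Every second configuration is written backwards, and each tree checks every
second step. This device goes back to Hartmanis \cite{Hartmanis}. At order $0$,
the resulting bound is close to the known PSPACE-hardness of intersecting
hierarchical state machines \cite{AKY}. At higher orders, the point is that a
checker and its finite control fit into a single function of order $1$. All
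remaining orders are then available for iterating it.

A \emph{$k$-program} is a sequence of definitions $Y=t$ of closed, simply typed,
$\eta$-long terms over $f$, each of which may use the earlier names. Defined
names have order at most $k+1$, and bound variables have order at most $k$. We
omit $\eta$-expansions when writing programs. Fix $\Gamma_0=(o,o)$, and call its
variables $c$ and $d$.

\begin{lemma}[Programs as terms]\label{lem:prog}
Let $b$ be a term of type $o$ built by full applications from $f$, $c$, $d$, a
symbol $\bullet:o$ and the first-order names of a $k$-program. One can compute in
polynomial time an annotated term $M$ of order $k$ with
$(\cdot\triangleright o);\Gamma_0\vdash M:o$, such that $M^*$ is
$\beta\eta$-equal to $b$ with the definitions unfolded and $\sX_1$ in place of
$\bullet$. Alternatively, $M$ can be chosen of order $k+1$ and without
meta-substitutions. If $\bullet$ does not occur, the meta-context may be empty.
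\end{lemma}
\begin{proof}
Simple types are closed LF types, which all substitutions and meta-substitutions
fix up to $\equiv$. A definition $Y_i=\lambda\vec z.\,b_i$ becomes a
meta-variable of type $\Psi_i\triangleright o$, where $\Psi_i$ lists the types of
$\vec z$. In a context of length $n$, a call $Y_i\,t_1\cdots t_m$ becomes
$[\up n,t_1,\dots,t_m]X_j$, with the appropriate index $j$. The symbol $\bullet$
is treated as a call of the unknown meta-variable, without arguments. If $M_i$ and
$M'$ encode $b_i$ and $b$, take
\[
M=\ms{\Up0,M_1}\,\ms{\Up0,M_2}\cdots M'.
\]
For the alternative, let each $Y_i$ be an ordinary variable, let $M_i$ encode
$\lambda\vec z.\,b_i$, and take $[\up0,M_1][\up0,M_2]\cdots M'$.
\end{proof}

\begin{lemma}[Iteration]\label{lem:iter}
Fix $k$, and consider a $k$-program that defines a name $G_0$ of a type $\alpha$
of order $1$. Let $F=\lambda g\,\vec y.\,b$ have type $\alpha\to\alpha$, where
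$b$ is built by full applications from $f$, $g$, $\vec y$ and first-order names.
In time polynomial in $p$ and $|F|$, the $k$-program can be extended so that it
defines $F^{\exp_k(p)}G_0$, up to $\beta\eta$. For $k=0$, the new definitions
have no abstractions other than their parameters.
\end{lemma}
\begin{proof}
For $k=0$, define $G_{i+1}=\lambda\vec y.\,b\{G_i/g\}$ for $i<p$.

For $k\geq1$, put $\alpha_0=\alpha$ and $\alpha_{i+1}=\alpha_i\to\alpha_i$, so
that $\alpha_i$ has order $i+1$. For $i\geq2$, let
$\mathbf2_i=\lambda h\,z.\,h\,(h\,z)$, at type $\alpha_i$. We define names
$Y_0,\dots,Y_p$ of type $\alpha_k$. Take $Y_0=F$ if $k=1$, and $Y_0=\mathbf2_k$
otherwise. Let $Y_{i+1}=\lambda h.\,Y_i\,(Y_i\,h)$. Then $Y_p$ is the
$2^p$-fold iterate of $Y_0$.

For $k=1$, the required term is $Y_p\,G_0$. For $k\geq2$, $Y_p$ is the Church
numeral $\exp_2(p)$. The numeral $m$ applied to $\mathbf2$ is the numeral $2^m$,
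so the required term is
\[
Y_p\ \mathbf2_{k-1}\cdots\mathbf2_2\ F\ G_0 .
\]
The names $Y_i$ have order $k+1$, and all bound variables have order at most $k$.
\end{proof}

Fix an alphabet $\Lambda=\{1,\dots,m\}$ with $m\geq2$. We represent a node with
one child for each letter by
\[
\fn{br}(t_a)_{a\in\Lambda}=f\,t_1\,(f\,t_2\cdots(f\,t_{m-1}\,t_m)).
\]
A \emph{test of length $\ell$} is a closed term $T:o\to o\to o$ such that
$T\,u\,v$ normalizes to the complete $\fn{br}$-tree of depth $\ell$, with each
leaf equal to $u$ or $v$. It \emph{accepts} $w\in\Lambda^\ell$ if the leaf at
address $w$ is $u$. Tests are composed by
\[
T;T'=\lambda u\,v.\ T\,(T'\,u\,v)\,(T'\,v\,v).
\]
This adds their lengths and concatenates the accepted languages.

\begin{lemma}[Tests]\label{lem:test}
Fix $k$, and let $s=\exp_k(p)$. The following tests can be defined by
$k$-programs, computable in time polynomial in $p$ and the other data.
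\begin{enumerate}
\item A test $\fn{Skip}$ of length $s$ that accepts every word.
\item For a deterministic finite automaton $\mathcal A$ over $\Lambda^2$, a test
$B_{\mathcal A}$ of length $2s$. It accepts $a_s\cdots a_1b_1\cdots b_s$ if and
only if $\mathcal A$ accepts $(a_1,b_1)\cdots(a_s,b_s)$.
\item For a test $T$ that is already defined, the composite of $2^s$ copies of
$T$.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:iter} three times. For (1), start from $\lambda u\,v.\,u$
and iterate $\lambda g\,u\,v.\ \fn{br}(g\,u\,v)_{a\in\Lambda}$. For (3), start
from $T$ and iterate $\lambda g.\ g;g$.

For (2), let $\mathcal A$ have state set $Q$, initial state $q_0$ and total
transition function $\delta$. We use functions with one parameter $y_q:o$ for
each state. Put $G_0=\lambda\vec y.\,y_{q_0}$ and
\[
F=\lambda g\,\vec y.\ \fn{br}\Bigl(\,g\,\bigl(\fn{br}(y_{\delta(q,(a,b))})_{b\in\Lambda}\bigr)_{q\in Q}\Bigr)_{a\in\Lambda}.
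\]
We claim that $F^iG_0\,\vec y$ is the complete tree of depth $2i$, whose leaf at
$a_i\cdots a_1b_1\cdots b_i$ is $y_q$ for the state $q$ reached on
$(a_1,b_1)\cdots(a_i,b_i)$. This holds for $i=0$. For $i+1$, a path first reads a
letter $a$. It then crosses $F^iG_0$, and leaves it through the parameter for
$q$. Finally it reads a letter $b$ and ends at $y_{\delta(q,(a,b))}$, as
required. We obtain $B_{\mathcal A}\,u\,v$ from $F^sG_0$ by passing $u$ for the
accepting states and $v$ for the others.
\end{proof}

\begin{lemma}[Computations]\label{lem:tm}
Let $\mathcal L$ be a language in $k\EXPSP$. From an input $x$ one can compute, in
polynomial time, a $k$-program defining two tests $T_1$ and $T_2$ of the same
length, which accept a common word if and only if $x\in\mathcal L$.
\end{lemma}
\begin{proof}
Take a deterministic one-tape machine for $\mathcal L$. On input $x$, write its
configurations as words of length $s=\exp_k(p)$ over a fixed alphabet $\Lambda$,
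where $p>|x|$ is polynomial in $|x|$. The state is attached to the scanned
symbol, and a halting configuration is its own successor. The machine halts
within $|\Lambda|^s$ steps. Put $p'=p\lceil\log_2|\Lambda|\rceil$ and
$R=2^{\exp_k(p')}$, so that $R\geq|\Lambda|^s$.

A fixed automaton $\mathcal A$ over $\Lambda^2$ checks that its second track is
the successor of the configuration on its first track. Let $\mathcal A'$ accept
the reversal of the language of $\mathcal A$. Let $\mathcal A_{\rm in}$ check the
successor relation, and also that the first track is the initial configuration on
$x$. It needs $O(|x|+1)$ states. Let $\mathcal A_{\rm acc}$ check the successor
relation, and also that the second track is accepting. By Lemma~\ref{lem:test},
we can define
\[
T_1=B_{\mathcal A_{\rm in}}\,;\,(B_{\mathcal A})^R\,;\,B_{\mathcal A_{\rm acc}},
\qquad\qquad
T_2=\fn{Skip}\,;\,(B_{\mathcal A'})^R\,;\,B_{\mathcal A'}\,;\,\fn{Skip},
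\]
where the powers are composites of tests. Both have length $(2R+4)s$.

Cut a word of this length into blocks $w_0,\dots,w_{2R+3}$ of length $s$. Let
$C_i$ be the reversal of $w_i$ for even $i$, and $w_i$ itself for odd $i$. The
test $T_1$ checks that $C_0$ is initial, that $C_{i+1}$ succeeds $C_i$ for even
$i$, and that $C_{2R+3}$ is accepting. In $T_2$, the automaton $\mathcal A'$
reads the reversals of $C_i$ and $C_{i+1}$ for odd $i$, so $T_2$ checks the
remaining steps. A word is thus accepted by both tests exactly when
$C_0,\dots,C_{2R+3}$ is the computation on $x$ and it ends in acceptance.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:cost}]
Take $T_1$ and $T_2$ from Lemma~\ref{lem:tm}, and apply Lemma~\ref{lem:prog} to
\[
T_1\,c\,d\qquad\text{and}\qquad T_2\,d\,\bullet .
\]
The two normal forms have the same shape. The possible pairs of corresponding
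leaves are $(c,d)$, $(d,d)$, $(c,\sX_1)$ and $(d,\sX_1)$. By
Theorem~\ref{thm:inst}(2), the terms clash exactly when $(c,d)$ occurs, that is,
when both tests accept some word. This proves hardness in (1). For $k=0$, the
program abstracts only over the parameters of its definitions. These become the
contexts of meta-variables, so no $\lambda$ remains.

For (2), use Lemma~\ref{lem:tm} for $k-1$ and the alternative encoding in
Lemma~\ref{lem:prog}.
\end{proof}

\subsection{Matching}

The same construction settles a problem that is stated in terms of definitional
equality alone. Over $\Sigma_0$, let $\Delta_0=((o,o,o)\triangleright o)$, and
consider in $\Gamma_0$ the fixed term
\[
P=f\ ([\up2,c,d,d]X_1)\ ([\up2,d,c,d]X_1).
\]

\begin{corollary}[Matching]\label{cor:match}
Fix $k\geq0$. The following problem is $k\EXPSP$-complete: given an annotated
term $K$ of order $k$ over $\Sigma_0$ with $\cdot\,;\Gamma_0\vdash K:o$, is there
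a meta-substitution $\cdot\vdash\theta:\Delta_0$ with
$\cdot\,;\Gamma_0\vdash\ms\theta P\equiv K:o$?
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:complete} and Lemma~\ref{lem:rb}, we may work with normal
forms of readbacks. The possible values of $X_1$ are the $f$-trees over its three
parameters. Hence $\theta$ exists exactly when $K^*$ normalizes to
$f\,t_1\,t_2$, where $t_1$ and $t_2$ have the same shape, and each pair of
corresponding leaves is $(c,d)$, $(d,c)$ or $(d,d)$.

A violation of this condition is visible at the root, or along a single path
through $t_1$ and $t_2$. After Lemmas~\ref{lem:let} and~\ref{lem:rank}, it can be
found with two of the stacks from Lemma~\ref{lem:one}. This gives the upper
bound. For the lower bound, let $K$ encode $f\,(T_1\,c\,d)\,(T_2\,c\,d)$. Then
$\theta$ exists exactly when $T_1$ and $T_2$ accept no common word. The claim
follows from Lemma~\ref{lem:tm}, since $k$-EXPSPACE is closed under complement.
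\end{proof}

\section{Conclusion}

With one added clause, the lazy algorithm of Abel and Pientka decides
definitional equality of well-typed expressions. When it postpones flexible
pairs, it characterizes equality of terms under all meta-substitutions. For
annotated terms of order $k$, deciding whether it then finds a clash is
$k$-EXPSPACE-complete. For $k\geq1$, exactly one of these exponentials is due to
explicit meta-substitutions.

Our lower bounds need an unknown meta-variable, and so they do not apply to
equality itself. At order $0$, equality includes the equality problem for
non-linear straight-line tree grammars \cite{BLM}, whose exact complexity we
leave open. Completeness of the bidirectional type checker of \cite{AP} is also
left for future work.

\end{document}
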